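# Error Bounds at Degenerate Solutions: An Exact First-Order Criterion and a Gap in the Hölder Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal Newton-like methods are known to converge superlinearly to nonisolated solutions under a Hölderian error bound of order $q>1/(1+p)$, where $p$ is the Hölder exponent of the Jacobian. We prove that every such bound is in fact Lipschitzian for convex optimization with a cone-reducible regularizer, for a class of saddle-point problems containing the KKT systems of convex second-order cone and semidefinite programs, and for monotone generalized equations with a polyhedral term. The reason is an exact criterion: the Lipschitzian bound holds if and only if, at nearby solutions, the residual vanishes to first order only in directions tangent to the solution set. No uniqueness, strict complementarity, or constraint qualification is assumed. For analytic data and the standard regularizers, the criterion can be tested at one or two points. Both the gap and the criterion fail just outside these classes: monotone linear semidefinite complementarity problems realize every order $m/(m+1)$.

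## 1. Introduction

Let $\mathcal H$ be a finite-dimensional Euclidean space. We study the generalized equation

$$0\in T(x):=A(x)+B(x),\qquad B:=\partial\Psi. \tag{1.1}$$

Here $\Psi$ is proper, closed, and convex. The map $A:\mathcal H\to\mathcal H$ is monotone on $\operatorname{dom}\Psi$, and its Jacobian is locally $p$-Hölder continuous for some $p\in(0,1]$. The operator $T$ is then maximal monotone [19], so the solution set $\mathcal S$, which we assume nonempty, is closed and convex. The forward-backward residual and its norm are

$$R(x):=x-(\mathrm{Id}+B)^{-1}(x-A(x)),\qquad r(x):=\|R(x)\|.$$

An *error bound of order* $q\in(0,1]$ holds at $\bar x\in\mathcal S$ if, for some $\kappa>0$,

$$\operatorname{dist}(x,\mathcal S)\le\kappa\, r(x)^q \tag{1.2}$$

for all $x$ near $\bar x$. The bound is *Lipschitzian* when $q=1$.

Such bounds replace nonsingularity in the analysis of Newton's method. Lee and Wright [11] consider the iteration

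$$x_{k+1}\approx(H_k+B)^{-1}(H_k-A)(x_k),\qquad H_k:=J_k+c\,r(x_k)^\rho\,\mathrm{Id}, \tag{1.3}$$

where $c>0$, $J_k$ is positive semidefinite, $\|J_k-\nabla A(x_k)\|=O(r(x_k)^\rho)$, and the subproblem residual is $O(r(x_k)^{1+\rho})$. Suppose that on a set $\{r\le\epsilon\}$ the bound (1.2) holds, $A$ is Lipschitz, and $\nabla A$ is $p$-Hölder. Their Theorem 2.3 shows that, for $r(x_0)$ small, both $r(x_k)$ and $\operatorname{dist}(x_k,\mathcal S)$ converge to zero with $Q$-order at least

$$\min\{(1+\rho)q,\ (1+p)q,\ (q+pq-\rho)(1+p)\}, \tag{1.4}$$

provided this number exceeds one. All of their Hölderian rates require $(1+p)q>1$. This leaves two questions. Which problems satisfy such a bound? And which problems are gained by allowing $q<1$?

We answer both questions for the usual regularizers. Call a closed convex set $K$ *reducible* if, for every $a\in K$, there is a local diffeomorphism $\Theta$ with $p$-Hölder second derivatives such that

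$$\Theta(0)=a,\qquad\nabla\Theta(0)=\mathrm{Id},\qquad \Theta(\xi)\in K\iff\xi\in\mathcal T_K(a)\quad\text{for }\xi\text{ near }0, \tag{1.5}$$

where $\mathcal T_K(a)$ is the tangent cone. This is the cone reducibility of Bonnans and Shapiro [2, Section 3.4.4], with the reducing map completed to a diffeomorphism. A function is reducible if its epigraph is.

It suffices that, near each point of its domain and after a smooth change of variables, the function be a smooth function plus a sublinear function that is continuous on its closed domain. This form passes to separable sums. Both $\Psi$ and its conjugate $\Psi^*$ have it when $\Psi$ is polyhedral, the Euclidean norm, the nuclear norm, or the indicator of a second-order or semidefinite cone; see [2, 4, 20]. In the matrix examples, the change of variables is an analytic block diagonalization.

We treat three classes of problems.

- **(I) Convex regularized optimization.** $A=\nabla f$ with $f$ convex, and $\Psi$ is reducible.
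- **(II) Saddle-point problems.** $x=(y,z)$, $\Psi(x)=\Psi_1(y)+\Psi_2(z)$, and $A=(\nabla_y\ell,-\nabla_z\ell)$. The function $\ell(\cdot,z)$ is convex for each $z\in\operatorname{dom}\Psi_2$, and $\ell(y,\cdot)$ is concave for each $y\in\operatorname{dom}\Psi_1$. Both $\Psi$ and $\Psi^*$ are reducible.
- **(III) Polyhedral generalized equations.** $\Psi$ is polyhedral, with no further condition on $A$.

Class (II) contains the KKT systems of smooth convex programs over products of nonnegative, second-order, and semidefinite cones.

Our criterion uses the cone of *critical directions* at a solution $s$,

$$\mathcal C(s):=\{u\mid r(s+tu)=o(t)\text{ as }t\downarrow0\}.$$

Since $r$ is locally Lipschitz and $\mathcal S$ is convex, $\mathcal C(s)\supset\mathcal T_{\mathcal S}(s)$. We show that equality at all solutions near $\bar x$ is necessary for a bound of any order $q>1/(1+p)$, and sufficient for a bound of order one.

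### 1.1. Related Works

Sufficient conditions for the Lipschitzian bound go back to Robinson [18] and Luo and Tseng [14] for polyhedral problems. Zhou and So [24] proved it for nuclear-norm regularization under strict complementarity, and showed that it can fail otherwise. Cui, Ding, and Zhao [4] treated more general spectral functions. In class (I) the bound is equivalent to quadratic growth [8]. For conic KKT systems it is more restrictive and harder to verify [5]. Wu, Lee, and Xie [22] recently studied the transfer of error bounds between the ambient space and an active manifold.

Exact derivative tests are available mainly for isolated solutions. The general one is the graphical derivative criterion [7, Section 4E]. For conic programs see [6], and for strong minima see Fadili, Nghia, and Phan [9], whose tangent cone condition is the isolated case of (4.1) below. Nonunique multipliers are covered by the theory of noncritical multipliers [10]. Its conic version [15] involves an additional calmness condition, which is itself an error bound.

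For general solution sets, the closest results are those of Li [12] and of Bonnans and Ioffe [1]. Li showed that Abadie's condition characterizes error bounds for differentiable convex inequalities. Bonnans and Ioffe characterized quadratic growth in smooth convex programs. Both works rely on having finitely many scalar constraints. For unconstrained $C^2$ minimization, Rebjock and Boumal [17] proved equivalence with the Morse–Bott property. We know of no comparable criterion for semidefinite problems with nonunique primal and dual solutions.

The error bound analysis of (1.3) in [23] assumes $q=1$. It was extended to $q>1/2$ in [16], to nonconvex problems in [13], and to generalized equations in [11]. Sturm's exponents $2^{-d}$ for linear matrix inequalities [21] avoid the interval $(1/2,1)$, but they are guarantees and do not exclude a best exponent in that interval. At an isolated zero of a smooth map, the gap follows at once from Taylor's theorem. The difficulty here is to obtain a uniform constant along a solution set on which the active structure changes.

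### 1.2. Contributions

1. In classes (I)–(III), we characterize the Lipschitzian error bound by the condition $\mathcal C=\mathcal T_{\mathcal S}$, and show that every bound of order $q>1/(1+p)$ is Lipschitzian (Theorem 3.5). The threshold is sharp.
2. We deduce that, for $p=\rho=1$ and compact $\mathcal S$, the iteration (1.3) converges $Q$-quadratically for every $q>1/2$. Also for $p=1$, the local worst-case rate of the proximal point method is either linear or no better than $1/k$.
3. For analytic $A$ and reducible $\Psi$ and $\Psi^*$, we reduce the criterion to at most two points (Theorem 4.2). This gives a necessary and sufficient condition for the KKT error bound in linear and convex quadratic semidefinite programming. For sufficiently smooth convex optimization, the gap widens to $(1/3,1)$.
4. We show that the range $1/2<q<1$ does occur, even with standard cones, for general monotone $A$ and for nonconvex $f$.

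### 1.3. Notation

We write $\mathcal N_K$ for the normal cone, $\operatorname{ri}$ for the relative interior, and $V$ for the subspace parallel to the affine hull $\operatorname{aff}\mathcal S$. We set $v(x):=-A(x)$, so that $s\in\mathcal S$ means $v(s)\in B(s)$. The Fenchel–Young gap is

$$\Gamma(x,v):=\Psi(x)+\Psi^*(v)-\langle x,v\rangle\ge0.$$

It vanishes exactly when $v\in B(x)$. If $B(x)\ne\emptyset$, the normal cone to $\operatorname{epi}\Psi$ at $(x,\Psi(x))$ is the closed cone generated by $B(x)\times\{-1\}$.

### 1.4. Organization

Section 2 describes the critical directions. Section 3 proves the criterion and the gap. Section 4 treats analytic data and semidefinite programs, and Section 5 gives the counterexamples. A geometric lemma on reducible sets is in Appendix A.

## 2. Critical Directions

In Sections 2 and 3 we assume that $\Psi$ is reducible, and that either $\Psi^*$ is reducible or the problem is in class (I). In class (I), $A$ is constant on $\mathcal S$, and $\langle\nabla A(s)u,u\rangle=0$ forces $\nabla A(s)u=0$. These two facts take the place of reducibility of $\Psi^*$.

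### 2.1. The Solution Set

The definition and nonexpansiveness of the resolvent give

$$r(x)\le\operatorname{dist}(0,T(x)),\qquad R(x)+A(x')-A(x)\in T(x')\quad\text{for }x':=x-R(x). \tag{2.1}$$

Thus replacing $r(x)$ by $\operatorname{dist}(0,T(x))$ in (1.2) yields an equivalent local property.

For $v\in B(x)$ and arbitrary $x',v'$, direct expansion gives

$$\Gamma(x',v')=\Gamma(x',v)+\Gamma(x,v')-\langle x'-x,v'-v\rangle. \tag{2.2}$$

In particular, for $g\in T(x)$ and $s\in\mathcal S$,

$$\Gamma(x,v(s))+\Gamma(s,v(x)+g)+\langle A(x)-A(s),x-s\rangle=\langle g,x-s\rangle. \tag{2.3}$$

All three terms on the left are nonnegative.

**Lemma 2.1.** *Let $s,s'\in\mathcal S$ and $\hat x\in\operatorname{ri}\mathcal S$.*

*(a) We have $v(s)\in B(s')$ and $A(s)-A(s')\perp V$.*

*(b) On $\mathcal S$, the function $\Gamma(\cdot,v')$ is affine for each $v'\in\operatorname{dom}\Psi^*$, and $\Gamma(x,v(\cdot))$ is concave for each $x\in\operatorname{dom}\Psi$.*

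*(c) We have $B(\hat x)\subset B(s)$ and $B^{-1}(v(\hat x))\subset B^{-1}(v(s))$.*

*Proof.* Taking $x=s'$ and $g=0$ in (2.3) gives $v(s)\in B(s')$. Hence $\Psi=\langle v(s),\cdot\rangle-\Psi^*(v(s))$ on $\mathcal S$, for every $s\in\mathcal S$. This proves (a) and the first claim in (b).

Let $s_0=\sum_i\alpha_is_i$ be a convex combination of solutions, and let $x_t:=s_0+t(x-s_0)$ for $t\in(0,1)$. Monotonicity and (a) give

$$0\le\sum_i\alpha_i\langle A(x_t)-A(s_i),x_t-s_i\rangle=t\Big\langle A(x_t)-\sum_i\alpha_iA(s_i),\,x-s_0\Big\rangle.$$

Divide by $t$ and let $t\downarrow0$. Since $\Gamma(x,v(s))=\Psi(x)-\Psi(s_0)+\langle A(s),x-s_0\rangle$ on $\mathcal S$, concavity follows. Part (c) holds because a nonnegative concave function that vanishes at a relative interior point vanishes identically. ∎

### 2.2. Flat Directions

Given $v\in B(x)$, call $u$ *flat for $\Psi$ at $(x,v)$* if $\Gamma(x+t_ku_k,v)=o(t_k^2)$ for some $t_k\downarrow0$ and $u_k\to u$. Flat directions for $\Psi^*$ are defined by perturbing $v$ instead. The next two lemmas also apply with $\Psi$ and $\Psi^*$ exchanged. The first is the usual curvature computation for reducible sets [2], except that the subgradient is allowed to move.

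**Lemma 2.2.** *Let $\Psi$ be reducible. Suppose that $v_k\in B(x)$, $v_k\to v$, $t_k\downarrow0$, $u_k\to u$, and $\Gamma(x+t_ku_k,v_k)=o(t_k^2)$.*

*(a) There is a curve $x^t=x+tu+O(t^2)$, $t\downarrow 0$, with $\Gamma(x^t,v)=O(t^{2+p})$. In particular, $u$ is flat at $(x,v)$.*

*(b) If $\langle\cdot,u\rangle$ is constant on $B(x)$, then $-u$ is also flat at $(x,v)$.*

*Proof.* Let $K:=\operatorname{epi}\Psi$, $a:=(x,\Psi(x))$, $n_k:=(v_k,-1)$, and $n:=(v,-1)$. Let $a_k$ be the point of the graph of $\Psi$ above $x+t_ku_k$. The hypothesis says that $\langle n_k,a-a_k\rangle=o(t_k^2)$, so

$$(a_k-a)/t_k\to\xi:=(u,\langle v,u\rangle).$$

By (1.5), $a_k=\Theta(t_k\xi_k)$ with $\xi_k\in\mathcal T_K(a)$ and $\xi_k\to\xi$. Write $\Theta(\zeta)=a+\zeta+Q(\zeta)+O(\|\zeta\|^{2+p})$ with $Q$ quadratic. Then

$$o(t_k^2)=-t_k\langle n_k,\xi_k\rangle-t_k^2\langle n,Q(\xi)\rangle.$$

Since $\langle n_k,\xi_k\rangle\le0$, we obtain $\langle n,Q(\xi)\rangle\ge0$.

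Let $x^t$ be the first component of $\Theta(t\xi)\in K$. As $\langle n,\xi\rangle=0$,

$$0\le\Gamma(x^t,v)\le\langle n,a-\Theta(t\xi)\rangle=-t^2\langle n,Q(\xi)\rangle+O(t^{2+p}),$$

which proves (a). In (b), $\xi$ is orthogonal to $\mathcal N_K(a)$, so $-\xi\in\mathcal T_K(a)$. Because $Q(-\xi)=Q(\xi)$, the same estimate applies to $-\xi$. ∎

**Lemma 2.3.** *If $\Psi^*$ is reducible, the flat directions for $\Psi$ at $(x,v)$ form the cone $\mathcal T_{B^{-1}(v)}(x)$.*

*Proof.* Tangent directions are clearly flat. Conversely, let $u$ be flat and let $w\in\mathcal N_{B^{-1}(v)}(x)$. Then $(w,\langle x,w\rangle)$ is tangent to $\operatorname{epi}\Psi^*$ at $(v,\Psi^*(v))$. Hence (1.5) provides a curve $v^\tau=v+\tau w+O(\tau^2)$ with $\Gamma(x,v^\tau)\le C\tau^2$.

Fix $\eta>0$, apply (2.2) with $x'=x+t_ku_k$ and $v'=v^{\eta t_k}$, and divide by $t_k^2$. In the limit, $0\le C\eta^2-\eta\langle u,w\rangle$. Letting $\eta\downarrow0$ gives $\langle u,w\rangle\le0$, so $u$ is tangent. ∎

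We now show that a residual that vanishes to first order in some direction vanishes to order $1+p$ at nearby points. The perturbation step is a form of the Brøndsted–Rockafellar argument [3].

**Theorem 2.4.** *Let $s\in\mathcal S$, $u\in\mathcal H$, and $w:=-\nabla A(s)u$.*

*(a) We have $u\in\mathcal C(s)$ if and only if $u$ is flat for $\Psi$ and $w$ is flat for $\Psi^*$ at $(s,v(s))$, and $\langle u,w\rangle=0$.*

*(b) If $u\in\mathcal C(s)\setminus\mathcal T_{\mathcal S}(s)$, there are $\eta,M>0$ and points $x_t\to s$ such that, for all small $t>0$,*

$$\operatorname{dist}(x_t,\mathcal S)\ge\eta t,\qquad\operatorname{dist}(0,T(x_t))\le Mt^{1+p}. \tag{2.4}$$

*Proof.* If $u\in\mathcal C(s)$, then (2.1) gives points $x=s+tu+o(t)$ with $g\in T(x)$ and $g=o(t)$. Each term of (2.3) is then $o(t^2)$, and $v(x)+g=v(s)+tw+o(t)$. This yields the three conditions in (a).

Suppose now that these conditions hold. Lemma 2.2 provides curves

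$$x^t=s+tu+O(t^2),\qquad v^t=v(s)+tw+O(t^2)$$

with $\Gamma(x^t,v(s))+\Gamma(s,v^t)=O(t^{2+p})$. (In class (I), $w=0$ and we take $v^t=v(s)$.) By (2.2) and $\langle u,w\rangle=0$, we have $\Gamma(x^t,v^t)=O(t^{2+p})$. Also $g^t:=A(x^t)+v^t=O(t^{1+p})$.

For $\mu>0$, let $x_t$ solve $0\in T(x)+\mu(x-x^t)$, and put $\delta:=\|x_t-x^t\|$. Then $v_t:=v(x_t)-\mu(x_t-x^t)\in B(x_t)$. By (2.2) and monotonicity of $A$,

$$\Gamma(x^t,v^t)\ge\langle x_t-x^t,v^t-v_t\rangle\ge\mu\delta^2-\|g^t\|\delta.$$

Thus, with $C$ independent of $\mu$ and $t$,

$$\mu\delta^2\le C(t^{2+p}+t^{1+p}\delta),\qquad\operatorname{dist}(0,T(x_t))\le\mu\delta.$$

For $\mu=1$ we get $\delta=o(t)$. Since $r$ is locally Lipschitz, $r(s+tu)=o(t)$, which proves (a).

For (b), let $3\eta:=\operatorname{dist}(u,\mathcal T_{\mathcal S}(s))$. Since $\mathcal S\subset s+\mathcal T_{\mathcal S}(s)$, we have $\operatorname{dist}(x^t,\mathcal S)\ge2\eta t$ for small $t$. Taking $\mu$ to be a large enough multiple of $t^p$ gives $\delta\le\eta t$, and (2.4) follows. ∎

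When both $\Psi$ and $\Psi^*$ are reducible, Lemma 2.3 makes the critical cone explicit:

$$\mathcal C(s)=\big\{u\in\mathcal T_{B^{-1}(v(s))}(s)\ \big|\ -\nabla A(s)u\in\mathcal T_{B(s)}(v(s)),\ \langle\nabla A(s)u,u\rangle=0\big\}. \tag{2.5}$$

## 3. The Criterion and the Gap

We bound the error separately within $\operatorname{aff}\mathcal S$ and transversally to it. Fix $\bar x\in\mathcal S$ and $\hat x\in\operatorname{ri}\mathcal S$, and write $\hat v:=v(\hat x)$.

### 3.1. Within the Affine Hull

Call a solution $s$ a *corner* if at least one inclusion in Lemma 2.1(c) is strict. This does not depend on the choice of $\hat x$. For inequality constraints, it means that an additional constraint becomes active at $s$ or an additional multiplier vanishes.

**Lemma 3.1.** *If $s$ is a relative boundary point of $\mathcal S$ and $\mathcal C(s)=\mathcal T_{\mathcal S}(s)$, then $s$ is a corner.*

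*Proof.* Suppose not. Let $u:=\hat x-s\in\mathcal C(s)$ and $w:=-\nabla A(s)u$. On $B(s)=B(\hat x)$, the function $\langle\cdot,u\rangle$ has the constant value $\Psi(\hat x)-\Psi(s)$. Every $x'\in B^{-1}(v(s))=B^{-1}(\hat v)$ also lies in $B^{-1}(v(s+tu))$ for $t\in[0,1]$, so

$$\langle x',v(s+tu)-v(s)\rangle=\Psi^*(v(s+tu))-\Psi^*(v(s)).$$

Dividing by $t$ and letting $t\downarrow0$ shows that $\langle\cdot,w\rangle$ is constant on $B^{-1}(v(s))$. Lemma 2.2(b) and Theorem 2.4(a) now give $-u\in\mathcal C(s)$. (In class (I), $w=0$ is trivially flat.) But $s-\hat x$ is not tangent to $\mathcal S$ at a relative boundary point $s$, a contradiction. ∎

Define $K:=\operatorname{epi}\Psi\times\operatorname{epi}\Psi^*$ and the $C^1$ map

$$e(x):=\big(x,\ \langle\hat v,x\rangle-\Psi^*(\hat v);\ \ v(x),\ \langle\hat x,v(x)\rangle-\Psi(\hat x)\big).$$

If $\Psi^*$ is not reducible, we are in class (I) and $v$ is constant on $\mathcal S$. In that case we keep only the first factor of $K$ and of $e$. Either way $K$ is reducible, and for every $g\in\mathcal H$,

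$$\operatorname{dist}(e(x),K)\le\Gamma(x,\hat v)+\Gamma(\hat x,v(x)+g)+(1+\|\hat x\|)\|g\|. \tag{3.1}$$

For $s\in\mathcal S$ we have $e(s)=(s,\Psi(s);v(s),\Psi^*(v(s)))$. The cone $N(s):=\mathcal N_K(e(s))$ is the closed convex cone generated by the vectors $(v',-1;0,0)$ with $v'\in B(s)$ and $(0,0;x',-1)$ with $x'\in B^{-1}(v(s))$. Hence $N(\hat x)\subset N(s)$, with strict inclusion exactly at corners.

By Lemma 2.1(b), $\langle n,e(\cdot)\rangle$ is convex on $\mathcal S$ for each $n\in N(s)$. Therefore

$$\langle n,\nabla e(s)(s-\hat x)\rangle\ge\langle n,e(s)-e(\hat x)\rangle\ge0.$$

If the left side vanishes, then $e(\hat x)$ maximizes $\langle n,\cdot\rangle$ over $K$, so $n\in N(\hat x)$. Conversely, if $n\in N(\hat x)$, then $\langle n,e(\cdot)\rangle$ is constant on $\mathcal S$. In summary,

$$\langle n,\nabla e(s)(s-\hat x)\rangle\ \begin{cases}=0,&n\in N(\hat x),\\>0,&n\in N(s)\setminus N(\hat x).\end{cases} \tag{3.2}$$

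**Lemma 3.2.** *Suppose that all relative boundary points of $\mathcal S$ near $\bar x$ are corners. There is $C>0$ such that, for all $x$ near $\bar x$ and all $g\in\mathcal H$,*

$$\operatorname{dist}(x,\mathcal S)\le C\big(\operatorname{dist}(x,\operatorname{aff}\mathcal S)+\Gamma(x,\hat v)+\Gamma(\hat x,v(x)+g)+\|g\|\big).$$

*Proof.* By (3.1) and local Lipschitz continuity of $e$, it suffices to show that $\operatorname{dist}(x,\mathcal S)=O(\operatorname{dist}(e(x),K))$ on $\operatorname{aff}\mathcal S$ near $\bar x$.

Suppose instead that $x_k\in\operatorname{aff}\mathcal S\setminus\mathcal S$, $x_k\to\bar x$, and $\operatorname{dist}(e(x_k),K)=o(\operatorname{dist}(x_k,\mathcal S))$. Write

$$x_k=s_k+t_k(s_k-\hat x),$$

with $s_k$ on the relative boundary and $t_k>0$. The gauge of $\mathcal S-\hat x$ is continuous on $V$, so $t_k\to0$ and $s_k\to\bar x$. Moreover $\operatorname{dist}(e(x_k),K)=o(t_k)$.

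For large $k$, $s_k$ is a corner, and (3.2) shows that $N(\hat x)$ lies in the relative boundary of $N(s_k)$. By Lemma A.1, there are $\omega_0>0$ and $n_k\in N(s_k)$ with $\|n_k\|\le1$ and $\operatorname{dist}(n_k,N(\hat x))\ge\omega_0$. Along a subsequence, $n_k\to n\in N(\bar x)\setminus N(\hat x)$. Then

$$o(t_k)=\operatorname{dist}(e(x_k),K)\ge\langle n_k,e(x_k)-e(s_k)\rangle=t_k\big(\langle n,\nabla e(\bar x)(\bar x-\hat x)\rangle+o(1)\big),$$

which contradicts (3.2). ∎

### 3.2. Transversal Directions

Let $\mathcal L(\bar x)$ be the set of directions $u$ for which there are sequences satisfying

$$s_k\in\mathcal S,\quad s_k\to\bar x,\quad t_k\downarrow0,\quad x_k=s_k+t_k(u+o(1)),\quad g_k\in T(x_k),\quad g_k=o(t_k). \tag{3.3}$$

These are critical directions with a moving base point. By (2.1), $\mathcal C(\bar x)\subset\mathcal L(\bar x)$.

**Lemma 3.3.** *If all relative boundary points of $\mathcal S$ near $\bar x$ are corners and $\mathcal L(\bar x)\subset V$, then the Lipschitzian error bound holds at $\bar x$.*

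*Proof.* Otherwise there are $x_k\to\bar x$ and $g_k\in T(x_k)$ with $t_k:=\operatorname{dist}(x_k,\mathcal S)>0$ and $g_k=o(t_k)$. Let $s_k$ be the projection of $x_k$ onto $\mathcal S$. Along a subsequence, (3.3) holds for some $u$, and $u\in V$ by hypothesis. Thus $\operatorname{dist}(x_k,\operatorname{aff}\mathcal S)=o(t_k)$. By (2.3) with $s=\hat x$, the other terms in Lemma 3.2 are also $o(t_k)$. That lemma gives $t_k=o(t_k)$, which is impossible. ∎

It remains to replace the moving base point by a fixed one. This is the step that fails for general monotone problems. In class (II), $\mathcal S$ is a set of saddle points, hence a product $\mathcal Y\times\mathcal Z$. We write $\bar x=(\bar y,\bar z)$ and $\hat x=(\hat y,\hat z)$, and regard class (I) as the case with no variable $z$.

**Lemma 3.4.** *Let $u\in\mathcal L(\bar x)$.*

*(a) In classes (I) and (II), with $u=(u_1,u_2)$, we have $(u_1,0)\in\mathcal C(\hat y,\bar z)$ and $(0,u_2)\in\mathcal C(\bar y,\hat z)$.*

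*(b) In class (III), $u+\tau(\hat x-\bar x)\in\mathcal C(\bar x)$ for all large $\tau$.*

*Proof.* (a) By symmetry, it suffices to prove the first inclusion. Let $\Lambda(y,z):=\Psi_1(y)+\ell(y,z)-\Psi_2(z)$, with saddle value $\Lambda^*$. For $g\in T(y,z)$ and $(y',z')\in\operatorname{dom}\Psi$, the subgradient inequalities give

$$\Lambda(y,z')-\Lambda(y',z)\le\langle g,(y-y',z-z')\rangle. \tag{3.4}$$

Write $x_k=(y_k,z_k)$ and $s_k=(\bar y_k,\bar z_k)$ in (3.3). Since $\Lambda(\bar y_k,z_k)\le\Lambda^*$, (3.4) provides $\epsilon_k\downarrow0$ such that

$$\Lambda(y_k,z)\le\Lambda^*+\epsilon_kt_k\big(t_k+\|z-\bar z_k\|\big)\qquad\forall z\in\operatorname{dom}\Psi_2. \tag{3.5}$$

We first move the sequence to $\hat y$. For a small fixed $\alpha>0$, the point $y_k':=\hat y+\alpha(y_k-\bar y_k)$ is a convex combination of $y_k$ and $\hat y+\frac{\alpha}{1-\alpha}(\hat y-\bar y_k)\in\mathcal Y$. Every point of $\mathcal Y$ satisfies (3.5) in place of $y_k$, so by convexity $y_k'$ does too.

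Let $x_k^+=(y_k^+,z_k^+):=(\mathrm{Id}+T)^{-1}(y_k',\bar z_k)$ and $g_k^+:=(y_k',\bar z_k)-x_k^+\in T(x_k^+)$. From (3.4), (3.5), and $\Lambda(y_k^+,\bar z_k)\ge\Lambda^*$,

$$\|g_k^+\|^2\le\Lambda(y_k',z_k^+)-\Lambda(y_k^+,\bar z_k)\le\epsilon_kt_k\big(t_k+\|g_k^+\|\big).$$

Hence $g_k^+=o(t_k)$. Put $s_k':=(\hat y,\bar z_k)$, $s':=(\hat y,\bar z)$, $u':=(u_1,0)$, and $w:=-\nabla A(s')u'$. Then

$$x_k^+=s_k'+\alpha t_k(u'+o(1)),\qquad v(x_k^+)+g_k^+=v(s_k')+\alpha t_k(w+o(1)).$$

All three terms of (2.3) for the pair $(x_k^+,s_k')$ are therefore $o(t_k^2)$. We use each in turn, noting that $\Gamma$ is a sum of nonnegative terms, one for each block.

The third term gives $\langle u',w\rangle=0$. Since $\nabla^2_{yy}\ell(s')$ is positive semidefinite, the first block of $w$ vanishes.

In the first term, replace the second block of $x_k^+$ by $\bar z$. By Lemma 2.1(a), that block then contributes zero, so

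$$\Gamma\big(s'+\alpha t_k(u'+o(1)),\,v(s_k')\big)=o(t_k^2),\qquad v(s_k')\in B(s').$$

By Lemma 2.2, $u'$ is flat for $\Psi$ at $(s',v(s'))$. In class (I), $w=0$ and Theorem 2.4(a) completes the proof.

For the second term, observe that $v(s_k')$ and $v(s')$ have the same second block. Indeed, these blocks are gradients of the concave function $\ell(\hat y,\cdot)$ at $\bar z_k$ and $\bar z$. By Lemma 2.1(a), their difference is orthogonal to $\bar z_k-\bar z$, which for a differentiable concave function forces equality. Replacing the first block of $v(x_k^+)+g_k^+$ by that of $v(s')$ thus gives

$$\Gamma\big(s_k',\,v(s')+\alpha t_k(w+o(1))\big)=o(t_k^2),\qquad s_k'\in B^{-1}(v(s')).$$

By Lemma 2.2 applied to $\Psi^*$, $w$ is flat. Theorem 2.4(a) gives $u'\in\mathcal C(s')$.

(b) Here $K$ is polyhedral. Put $h:=\bar x-\hat x$, $u':=u-\tau h$, and $w':=-\nabla A(\bar x)u'$. By (2.3) and (3.1), $\operatorname{dist}(e(x_k),K)=o(t_k)$. Each $n\in N(\hat x)$ lies in $N(s_k)$, and so satisfies $\langle n,\nabla e(\bar x)u\rangle\le0$.

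Applying (3.2) to finitely many generators of $N(\bar x)$, we find that $\nabla e(\bar x)u'\in\mathcal T_K(e(\bar x))$ for large $\tau$. By polyhedrality, $e(\bar x)+t\nabla e(\bar x)u'\in K$ for small $t>0$. With Lemma 2.1(c), this means that

$$\bar x+tu'\in B^{-1}(\hat v)\subset B^{-1}(v(s)),\qquad v(\bar x)+tw'\in B(\hat x)\subset B(s)\qquad\forall s\in\mathcal S.$$

Thus $u'$ and $w'$ are flat at $(\bar x,v(\bar x))$. The same inclusions give $\langle u',v(s)-v(\bar x)\rangle=0$ and $\langle w',s-\bar x\rangle=0$ for all $s\in\mathcal S$. Hence $\langle\nabla A(\bar x)h,u'\rangle=\langle\nabla A(\bar x)u',h\rangle=0$. Lemma 2.1(a) gives $\langle\nabla A(\bar x)h,h\rangle=0$. Therefore

$$\langle\nabla A(\bar x)u',u'\rangle=\langle\nabla A(\bar x)u,u\rangle=0,$$

where the last equality follows from (2.3) for $(x_k,s_k)$. Theorem 2.4(a) applies. ∎

### 3.3. Main Result

**Theorem 3.5.** *Let (1.1) belong to class (I), (II), or (III), and let $\bar x\in\mathcal S$. The following are equivalent.*

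*(i) An error bound of some order $q>1/(1+p)$ holds at $\bar x$.*

*(ii) $\mathcal C(s)=\mathcal T_{\mathcal S}(s)$ for all $s\in\mathcal S$ near $\bar x$.*

*(iii) The Lipschitzian error bound holds at $\bar x$.*

*Proof.* Clearly (iii) implies (i). If (ii) fails, Theorem 2.4(b) applies at solutions arbitrarily close to $\bar x$. An error bound of order $q$ then gives $t=O(t^{(1+p)q})$, so (i) fails.

Assume (ii). By Lemma 3.1, the relative boundary points near $\bar x$ are corners. Choose $\hat x$ so close to $\bar x$ that (ii) covers the points in Lemma 3.4. Since tangent cones to $\mathcal S$ lie in $V$, that lemma gives $\mathcal L(\bar x)\subset V$. Lemma 3.3 yields (iii). ∎

**Remark 3.6 (Sharpness).** For $f(x)=|x|^{2+p}$ and $\Psi=0$, the best order is exactly $1/(1+p)$. Some assumption on the regularizer is needed, since $A=0$ and $\Psi(x)=|x|^{1+1/q}$ give any prescribed order $q$.

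**Corollary 3.7.** *In classes (I)–(III), suppose that $\mathcal S$ is compact and that (1.2) holds on a set $\{r\le\epsilon\}$ with $(1+p)q>1$. For every $\rho\in(0,p]$ and $r(x_0)$ small enough, the iteration (1.3) drives $r(x_k)$ and $\operatorname{dist}(x_k,\mathcal S)$ to zero with $Q$-order at least $1+\rho$.*

*Proof.* By Theorem 3.5 and compactness, (1.2) holds with $q=1$ on a bounded neighborhood of $\mathcal S$. The assumed bound places $\{r\le\epsilon'\}$ in this neighborhood for small $\epsilon'$. For $q=1$, the order (1.4) equals $1+\rho$. ∎

For $p=\rho=1$, convergence is thus quadratic for all $q>1/2$. In comparison, (1.4) gives $Q$-superlinear convergence only for $q>(\sqrt{33}-1)/8$, and quadratic convergence only for $q=1$.

There is a corresponding gap for the proximal point method, which on a KKT system is the proximal method of multipliers.

**Corollary 3.8.** *In classes (I)–(III), fix $\lambda>0$ and let $x_{k+1}=(\mathrm{Id}+\lambda T)^{-1}(x_k)$. Define $E_k(\delta):=\sup_{\|x_0-\bar x\|\le\delta}\operatorname{dist}(x_k,\mathcal S)$. If condition (ii) of Theorem 3.5 holds, then $E_k(\delta)$ decays geometrically for some $\delta>0$. Otherwise $E_k(\delta)=\Omega(k^{-1/p})$ for every $\delta>0$.*

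*Proof.* Let $d_k:=\operatorname{dist}(x_k,\mathcal S)$. Firm nonexpansiveness keeps the iterates in the initial ball and gives $d_{k+1}^2\le d_k^2-\|x_{k+1}-x_k\|^2$. Under (ii), $d_{k+1}\le(\kappa/\lambda)\|x_{k+1}-x_k\|$, and the first claim follows.

Otherwise, start at a point $x_t$ from (2.4) inside the ball. Step lengths do not increase, so $d_k\ge\eta t-k\lambda Mt^{1+p}$. Choose $t^p=\eta/(2k\lambda M)$. ∎

## 4. Simplification for Analytic Problems

In this section both $\Psi$ and $\Psi^*$ are reducible. When $A$ is real analytic, the condition on the relative boundary holds automatically.

**Lemma 4.1.** *If $A$ is analytic, every relative boundary point of $\mathcal S$ is a corner.*

*Proof.* Let $s\in\mathcal S$ not be a corner. Choose $v^\circ\in\operatorname{ri}B(\hat x)$ and set $E:=B^{-1}(v^\circ)$. For $x\in E$, the function $\Gamma(x,\cdot)$ is affine and nonnegative on $B(\hat x)$ and vanishes at $v^\circ$. Consequently,

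$$E=\{x\mid B(x)\supset B(\hat x)\}\supset\mathcal S.$$

For $x\in E$, the direction $x-s$ is flat at $(s,v^\circ)$, and $\langle\cdot,x-s\rangle$ is constant on $B(s)=B(\hat x)$. By Lemmas 2.2(b) and 2.3, $s-x\in\mathcal T_E(s)$. So $\mathcal T_E(s)$ is a subspace, and $s\in\operatorname{ri}E$.

Symmetrically, $v(s)$ lies in the relative interior of the convex set

$$E^*:=\{v'\mid B^{-1}(v')\supset B^{-1}(\hat v)\}\supset v(\mathcal S).$$

Let $s_t:=s+t(s-\hat x)$. We have $v(s_t)\in\operatorname{aff}E^*$ for $t\in[-1,0]$, hence for all $t$ by analyticity. For small $t>0$, therefore, $s_t\in E$ and $v(s_t)\in E^*$. This gives $s_t\in B^{-1}(\hat v)\subset B^{-1}(v(s_t))$, so $s_t\in\mathcal S$. It follows that $s\in\operatorname{ri}\mathcal S$. ∎

**Theorem 4.2.** *Let $A$ be analytic, and take any $\bar x\in\mathcal S$ and $\hat x\in\operatorname{ri}\mathcal S$. The Lipschitzian error bound holds at $\bar x$ if and only if:*

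*(a) in class (I),*

$$\ker\nabla^2f(\hat x)\cap\mathcal T_{\partial\Psi^*(-\nabla f(\hat x))}(\hat x)=V; \tag{4.1}$$

*(b) in class (II), every $(u_1,0)\in\mathcal C(\hat y,\bar z)$ and every $(0,u_2)\in\mathcal C(\bar y,\hat z)$ lies in $V$;*

*(c) in class (III), $\mathcal C(\bar x)\subset V$.*

*Proof.* By (2.5), (a) is a special case of (b). Sufficiency follows from Lemmas 3.3, 3.4, and 4.1. Necessity in (c) follows from Theorem 3.5.

For necessity in (b), let $(u_1,0)\in\mathcal C(\hat y,\bar z)\subset\mathcal L(\hat y,\bar z)$. By Lemma 3.4, $(u_1,0)\in\mathcal C(y,\bar z)$ for every $y\in\operatorname{ri}\mathcal Y$. Taking $y$ near $\bar y$ and using Theorem 3.5 gives $(u_1,0)\in V$. The other block is symmetric. ∎

Condition (4.1) does not involve $\bar x$, so in this setting the bound holds at every minimizer or at none. For KKT systems the answer can depend on the solution.

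Consider the semidefinite program

$$\min_X\ \tfrac12\langle X,\mathcal QX\rangle+\langle C,X\rangle\quad\text{subject to}\quad\mathcal MX=b,\quad X\succeq0, \tag{4.2}$$

where $\mathcal M$ is linear and $\mathcal Q$ is self-adjoint and positive semidefinite, possibly zero. Write $Z:=\mathcal QX+C-\mathcal M^*z$ for the dual slack. The KKT system is in class (II), with $A(X,z)=(Z,\mathcal MX-b)$ and $\Psi$ the indicator of $\{X\succeq0\}$.

**Corollary 4.3.** *Let $(\bar X,\bar z)$ be a KKT point of (4.2), and let $(\hat X,\hat z)$ lie in the relative interior of the KKT set. Denote their slacks by $\bar Z$ and $\hat Z$. The Lipschitzian error bound holds at $(\bar X,\bar z)$ if and only if both of the following hold for symmetric matrices $U$ and $W$.*

*(P) If $\mathcal MU=0$, $\mathcal QU=0$, $U\bar Z=0$, and $\xi^\top U\xi\ge0$ for all $\xi\in\ker\hat X$, then $\ker\hat X\subset\ker U$.*

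*(D) If $W\in\operatorname{range}\mathcal M^*$, $W\bar X=0$, and $\xi^\top W\xi\ge0$ for all $\xi\in\ker\hat Z$, then $\ker\hat Z\subset\ker W$.*

*Otherwise no error bound of order $q>1/2$ holds at $(\bar X,\bar z)$.*

*Proof.* By Lemma 2.1(a), $\mathcal QX$ is constant on the KKT set, so the slacks at $(\hat X,\bar z)$ and $(\bar X,\hat z)$ are $\bar Z$ and $\hat Z$. The tangent cone at $\hat X$ to the face $\{X\succeq0\mid X\bar Z=0\}$ consists of the matrices $U$ with $U\bar Z=0$ whose quadratic form is nonnegative on $\ker\hat X$. By (2.5), the hypotheses of (P) therefore say exactly that $(U,0)\in\mathcal C(\hat X,\bar z)$.

Such a direction lies in $V$ if and only if $\hat X\pm tU\succeq0$ for small $t$, which is equivalent to $\ker\hat X\subset\ker U$. The same argument with $W=-\mathcal M^*u_2$ gives (D). Now apply Theorem 4.2(b), and Theorem 3.5 with $p=1$. ∎

If $\bar X+\bar Z\succ0$, both conditions are trivial. If only $\hat X+\hat Z\succ0$, they become questions of linear algebra, because $\langle U,\hat Z\rangle=\langle W,\hat X\rangle=0$ turns the inequalities into equalities.

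For optimization problems, more smoothness widens the gap.

**Corollary 4.4.** *In class (I), with $\Psi^*$ reducible, suppose that $f$ has locally Lipschitz third derivatives. Then every error bound of order $q>1/3$ improves to a Lipschitzian one.*

*Proof.* If the Lipschitzian bound fails at $\bar x$, there are solutions $s$ arbitrarily near $\bar x$ with some $u\in\mathcal C(s)\setminus\mathcal T_{\mathcal S}(s)$. Let $E:=B^{-1}(v(s))$, and let $x^t$ be the curve of Lemma 2.2. Since $u\in\mathcal T_E(s)$, we have $\operatorname{dist}(x^t,\operatorname{aff}E)=O(t^2)$. The set $E$ is the solution set of (1.1) for the constant map $A\equiv-v(s)$. Lemmas 4.1 and 3.2, applied to that problem, give points $\tilde x^t=s+tu+\zeta^t\in E$ with $\zeta^t=O(t^2)$.

Let $F:=f+\Psi$ and $D(h):=f(s+h)-f(s)-\langle\nabla f(s),h\rangle\ge0$. The quadratic Taylor coefficient of $D(tu)$ vanishes, so nonnegativity forces the cubic one to vanish as well. By convexity,

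$$F(\tilde x^t)-\min F=D(tu+\zeta^t)\le\tfrac12D(2tu)+\tfrac12D(2\zeta^t)=O(t^4).$$

The minimizer $x_t$ of $F+Mt^2\|\cdot-\tilde x^t\|^2$ therefore lies within $O(t/\sqrt M)$ of $\tilde x^t$. For a large fixed $M$, we obtain $\operatorname{dist}(x_t,\mathcal S)=\Omega(t)$ and $r(x_t)=O(t^3)$. Hence $q\le1/3$. ∎

The function $f(x)=x^4$ shows that $1/3$ is sharp.

## 5. Problems Without a Gap

Classes (II) and (III) suggest that Theorem 3.5 might extend to every monotone $A$ with a semidefinite constraint. It does not, even for affine $A$.

**Theorem 5.1.** *For every integer $m\ge2$, there is a monotone linear complementarity problem over $\mathcal K:=\mathbb R_+\times(\mathbb S^2_+)^m$ with a solution at which the best order in (1.2) is $m/(m+1)$. At this solution, conditions (i) and (ii) of Theorem 3.5 hold with $p=1$, but (iii) fails.*

*Proof.* Let $\Psi$ be the indicator of $\mathcal K$. For $x=(a_0,X_1,\dots,X_m)$, define $A(x):=(-c_1,A_1,\dots,A_m)$, where

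$$X_i=\begin{pmatrix}a_i&b_i\\b_i&c_i\end{pmatrix},\qquad A_i:=\begin{pmatrix}-c_{i+1}&b_i-\bar b\\b_i-\bar b&a_{i-1}\end{pmatrix},\qquad\bar b:=\frac1m\sum_{i=1}^mb_i,\qquad c_{m+1}:=1-a_m.$$

The quadratic form of the linear part of $A$ is $2\sum_i(b_i-\bar b)^2+a_m^2$, so $A$ is monotone. Inspecting diagonal entries shows that

$$\mathcal S=\{x\mid a_0,\dots,a_{m-1}\ge0,\ a_m=1,\ b_i=c_i=0\text{ for }1\le i\le m\}.$$

Let $\bar x$ be the solution with $a_0=\dots=a_{m-1}=0$.

Take $x\notin\mathcal S$ near $\bar x$ and $g\in T(x)$, and put $d:=\operatorname{dist}(x,\mathcal S)$ and $\epsilon:=\|g\|$. Since $A(x)-g\in\mathcal K$, we have $0\le c_i\le\epsilon$ for $i\le m$. Identity (2.3), with $s$ the projection of $x$ onto $\mathcal S$, gives

$$\sum_{i=1}^ma_{i-1}c_i+2\sum_{i=1}^m(b_i-\bar b)^2+(a_m-1)^2\le\epsilon d.$$

We may assume that $\epsilon/d$ is below a small constant depending on $m$, since otherwise $d=O(\epsilon)$. Then all of $c_i$, $|b_i-\bar b|$, and $|a_m-1|$ are small fractions of $d$, so $a_ic_i\ge b_i^2\ge d^2/(4m)$ for every $i$. Hence $a_{i-1}/a_i\le4m\epsilon/d$. Using $a_m\le2$,

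$$\frac{d^2}{4m}\le a_1c_1\le2\epsilon\Big(\frac{4m\epsilon}{d}\Big)^{m-1}.$$

This proves $d^{m+1}=O(\epsilon^m)$.

To see that no larger order is possible, let $t\downarrow0$ and set $a_0:=0$ and

$$X_i:=t^{m-i}\begin{pmatrix}1&t^i\\t^i&t^{2i}\end{pmatrix},\qquad Z_i:=a_{i-1}\begin{pmatrix}t^{2i}&-t^i\\-t^i&1\end{pmatrix}.$$

The vector $Z:=(0,Z_1,\dots,Z_m)$ lies in $\mathcal K$ and is orthogonal to $x$, so $A(x)-Z\in T(x)$. Every entry of $A(x)-Z$ is $O(t^{m+1})$, whereas $d\ge t^m$.

Finally, (ii) follows from Theorem 2.4(b), because $m/(m+1)>1/2$. ∎

The analysis in [11] also allows nonconvex $f$ whose Hessian is positive semidefinite on $\mathcal S$. In that setting, bound constraints are enough to remove the gap.

**Theorem 5.2.** *For integers $1\le j<m$, let $\Psi$ be the indicator of $\mathbb R\times\mathbb R^2_+$ and let*

$$f(x):=\tfrac12\big(x_2+x_3-x_1^{2j}\big)^2+\tfrac12x_1^{2(m-j)}(x_2-x_3)^2.$$

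*Every stationary point of $f+\Psi$ is a global minimizer with $\nabla^2f\succeq0$, and the best order in (1.2) at the origin is $j/m$.*

*Proof.* Put $\sigma:=x_2+x_3-x_1^{2j}$ and $\delta:=x_2-x_3$. The point $s:=(x_1,x_1^{2j}/2,x_1^{2j}/2)$ is a feasible zero of $f$, and $d:=\|x-s\|$ satisfies $2d^2=\sigma^2+\delta^2$. For $g\in T(x)$,

$$\|g\|\,d\ge\langle\nabla f(x),x-s\rangle=\sigma^2+x_1^{2(m-j)}\delta^2.$$

Feasibility gives $|\delta|\le\sigma+x_1^{2j}$, so either $|\sigma|\ge|\delta|/2$ or $x_1^{2j}\ge|\delta|/2$. In both cases, $\|g\|$ is at least a positive constant times $\min\{d,d^{m/j}\}$. This shows that every stationary point is a zero of $f\ge0$. It also proves the bound of order $j/m$, since (2.1) does not use monotonicity.

At $x=(t,t^{2j},0)$, we have $\operatorname{dist}(x,\mathcal S)\ge t^{2j}/\sqrt2$ and $\|\nabla f(x)\|=O(t^{2m})$, so this order is best possible. ∎

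## 6. Conclusions

For convex optimization and saddle-point problems with the standard regularizers, and for monotone polyhedral problems, the error bounds used to prove superlinear convergence all reduce to one first-order condition. It says that critical directions are tangent to the solution set. When it holds, the bound is Lipschitzian, and when it fails, no order above $1/(1+p)$ is possible. With these regularizers, the intermediate orders covered in [11] arise only when monotonicity fails, or when a nonpolyhedral regularizer is combined with a map that has no saddle-point structure.

Our arguments use compactness and do not address infinite-dimensional spaces. We also leave open which orders, besides $m/(m+1)$, occur for monotone conic complementarity problems.

## References

[1] J. F. Bonnans and A. D. Ioffe, *Quadratic growth and stability in convex programming problems with multiple solutions*, J. Convex Anal., 2 (1995).

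[2] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.

[3] A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc., 16 (1965).

[4] Y. Cui, C. Ding, and X. Zhao, *Quadratic growth conditions for convex matrix optimization problems associated with spectral functions*, SIAM J. Optim., 27 (2017).

[5] Y. Cui, D. Sun, and K.-C. Toh, *On the R-superlinear convergence of the KKT residuals generated by the augmented Lagrangian method for convex composite conic programming*, Math. Program., 178 (2019).

[6] C. Ding, D. Sun, and L. Zhang, *Characterization of the robust isolated calmness for a class of conic programming problems*, SIAM J. Optim., 27 (2017).

[7] A. L. Dontchev and R. T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd ed., Springer, 2014.

[8] D. Drusvyatskiy and A. S. Lewis, *Error bounds, quadratic growth, and linear convergence of proximal methods*, Math. Oper. Res., 43 (2018).

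[9] J. Fadili, T. T. A. Nghia, and D. N. Phan, *Geometric characterizations for strong minima with applications to nuclear norm minimization problems*, preprint, 2023.

[10] A. F. Izmailov and M. V. Solodov, *Newton-Type Methods for Optimization and Variational Problems*, Springer, 2014.

[11] C.-p. Lee and S. J. Wright, *Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions*, arXiv:2602.10470, 2026.

[12] W. Li, *Abadie's constraint qualification, metric regularity, and error bounds for differentiable convex inequalities*, SIAM J. Optim., 7 (1997).

[13] R. Liu, S. Pan, Y. Wu, and X. Yang, *An inexact regularized proximal Newton method for nonconvex and nonsmooth optimization*, Comput. Optim. Appl., 88 (2024).

[14] Z.-Q. Luo and P. Tseng, *On the linear convergence of descent methods for convex essentially smooth minimization*, SIAM J. Control Optim., 30 (1992).

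[15] B. S. Mordukhovich and M. E. Sarabi, *Criticality of Lagrange multipliers in variational systems*, SIAM J. Optim., 29 (2019).

[16] B. S. Mordukhovich, X. Yuan, S. Zeng, and J. Zhang, *A globally convergent proximal Newton-type method in nonsmooth convex optimization*, Math. Program., 198 (2023).

[17] Q. Rebjock and N. Boumal, *Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions*, Math. Program., 213 (2025).

[18] S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Programming Stud., 14 (1981).

[19] R. T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc., 149 (1970).

[20] A. Shapiro, *On a class of nonsmooth composite functions*, Math. Oper. Res., 28 (2003).

[21] J. F. Sturm, *Error bounds for linear matrix inequalities*, SIAM J. Optim., 10 (2000).

[22] H. Wu, C.-p. Lee, and Y. Xie, *Transferability of error bounds and the Kurdyka–Łojasiewicz property under $C^1$ partial smoothness*, arXiv:2605.02754, 2026.

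[23] M.-C. Yue, Z. Zhou, and A. M.-C. So, *A family of inexact SQA methods for non-smooth convex minimization with provable convergence guarantees based on the Luo–Tseng error bound property*, Math. Program., 174 (2019).

[24] Z. Zhou and A. M.-C. So, *A unified approach to error bounds for structured convex optimization problems*, Math. Program., 165 (2017).

## Appendix A. A Technical Lemma

For a closed convex cone $N$, let $\omega(N)>0$ be the supremum of the radii in $(0,1]$ of balls of $\operatorname{span}N$ that lie in $N$ and have a center of norm at most one. The lemma says that the normal cones of a reducible set cannot become arbitrarily thin. It plays the role that finiteness of the collection of active sets plays in the polyhedral theory.

**Lemma A.1.** *If $K$ is reducible and $a\in K$, then $\omega(\mathcal N_K(\cdot))$ is bounded away from zero on a neighborhood of $a$ in $K$.*

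*Proof.* We use induction on $\dim\mathcal N_K(a)$. If the dimension is zero, $a$ is an interior point and the claim is trivial.

Otherwise let $C:=\mathcal T_K(a)$ and take $\Theta$ from (1.5). For $\xi\in C$ near zero,

$$\mathcal N_C(\xi)=\nabla\Theta(\xi)^*\,\mathcal N_K(\Theta(\xi)).$$

An invertible linear map preserves dimension and changes $\omega$ by at most a factor equal to its condition number. It therefore suffices to bound $\omega(\mathcal N_C(\xi))$ from below over all $\xi\in C$.

Let $L:=C\cap(-C)$. The cone $\mathcal N_C(\xi)$ does not change when $\xi$ is multiplied by a positive scalar or translated by an element of $L$. Apart from the single cone $\mathcal N_C(0)$, we thus need only consider the compact set

$$\Sigma:=\{\xi\in C\cap L^\perp\mid\|\xi\|=\delta\}$$

for one small $\delta>0$.

For $\xi\in\Sigma$, the cone $\mathcal N_C(\xi)=\mathcal N_K(a)\cap\xi^\perp$ has smaller dimension than $\mathcal N_K(a)$, because $0\ne\xi\in L^\perp=\operatorname{span}\mathcal N_K(a)$. The induction hypothesis at $\Theta(\xi)$ then bounds $\omega(\mathcal N_C(\cdot))$ from below near $\xi$. Finitely many such neighborhoods cover $\Sigma$. ∎
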